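# Universality of Tensor Product Kernels by Exchanging One Factor at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szabó and Sriperumbudur (2018) proved that a tensor product of $c_0$-kernels is $c_0$-universal exactly when every factor is. We give a one-paragraph proof of the substantial direction. It starts from a rectangle of nonzero measure and exchanges the indicators of its sides for kernel sections, keeping a single real integral nonzero. It uses no Hilbert space, approximation theorem or topology, and it holds on arbitrary measurable spaces. The same paragraph proves their result on the independence of two variables. Two further short arguments give their other main results and counterexamples, without Fourier analysis or computer algebra.

## 1. Introduction

A bounded kernel $k$ on $\mathscr X$ represents a finite signed measure $\mathbb F$ by its *mean embedding*

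$$\mu_k(\mathbb F)(t)=\int_{\mathscr X}k(t,x)\,\mathrm d\mathbb F(x),\qquad t\in\mathscr X. \tag{1}$$

The maximum mean discrepancy (Gretton et al., 2012) compares two distributions through their embeddings. The Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) compares a joint distribution with the product of its marginals, using a tensor product kernel $k=\otimes_{m=1}^Mk_m$. Both are valid only if the differences they should detect have nonzero embedding.

Szabó and Sriperumbudur (2018) studied how this requirement on $k$ relates to the factors $k_m$. Their main theorem (Theorem 5 there) concerns $c_0$-kernels on locally compact Polish spaces. It says that $k$ is $c_0$-universal, meaning that $\mu_k$ is injective on finite signed measures, if and only if every $k_m$ is.

Earlier arguments follow three routes.

- **Vector-valued slicing.** Lyons (2013, Lemma 3.8) treats two factors by applying contraction operators to an integral with values in a Hilbert tensor product. Szabó and Sriperumbudur treat $M$ factors by an induction over families of such integrals.
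- **Approximation.** Blanchard et al. (2011, Lemma 5.2) treat two compact factors with the Stone–Weierstrass theorem. For compact spaces see also Steinwart and Ziegel (2017, Corollary 3.16).
- **Series expansion.** Guella (2020, Section 7.3) studies products of continuous kernels by expanding a kernel in a series.

The **goal** of this note is a proof that uses only elementary facts about real integrals. Its closest predecessor is the first route, to which we owe the idea of working in one coordinate at a time with a weighted marginal measure. That idea also underlies the classical result on products of separating classes (Ethier and Kurtz, 1986, Chapter 3, Proposition 4.6). The simplification is to run the argument backwards and look for one point at which (1) is nonzero. This has the following **consequences**.

1. A single nonzero number replaces the families of vector identities, and all of the Hilbert space machinery disappears.
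2. The universality theorem and the two-variable HSIC theorem have the same proof.
3. After a short invariance argument, the theorem on translation-invariant kernels follows too, without Bochner's theorem or continuity.

Section 2 fixes notation and Section 3 defines the properties under study. The results are stated in Section 4 and proved in Section 5. The main theorem needs only Section 5.1.

## 2. Definitions and Notation

Let $[M]=\{1,\dots,M\}$. The spaces $\mathscr X_m$, $m\in[M]$, are nonempty measurable spaces. Their product $\mathscr X$ carries the $\sigma$-algebra generated by the measurable rectangles $B_1\times\dots\times B_M$. A space is *nontrivial* if it has a nonempty proper measurable subset. Topological factors carry their Borel $\sigma$-algebras, so a Hausdorff space with at least two points is nontrivial.

We write $\mathscr M_b(\mathscr X)$ for the finite signed measures and $\mathscr M_b^0(\mathscr X)$ for those of total mass zero. Further, $|\mathbb F|$ is the total variation measure, $\delta_a$ a Dirac measure and $\chi_B$ an indicator.

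All kernels are bounded and have measurable sections $k(t,\cdot)$. A *$c_0$-kernel* on a locally compact Polish (LCP) space has continuous sections that vanish at infinity. The tensor product $k=\otimes_{m=1}^Mk_m$ is given by $k(t,x)=\prod_m k_m(t_m,x_m)$.

The embedding is often introduced as an element of the reproducing kernel Hilbert space (RKHS) of $k$. By the reproducing property, that element is the function (1). Thus $\mu_k(\mathbb F)\neq0$ means that (1) is nonzero at some $t$.

We use three elementary facts.

**(A)** *A nonzero $\mathbb F\in\mathscr M_b(\mathscr X)$ is nonzero on some rectangle.* Otherwise the sets $E$ with $\mathbb F(E)=0$ form a $\lambda$-system containing all rectangles, and the $\pi$–$\lambda$ theorem gives $\mathbb F=0$.

**(B)** *Let $\mathbb F\in\mathscr M_b(\mathscr X)$ and let $g$ be bounded and measurable on $\mathscr X$. Then $\nu(B)=\int\chi_B(x_m)g(x)\,\mathrm d\mathbb F(x)$ defines $\nu\in\mathscr M_b(\mathscr X_m)$, and $\int f\,\mathrm d\nu=\int f(x_m)g(x)\,\mathrm d\mathbb F(x)$ for bounded measurable $f$.* Countable additivity follows from dominated convergence. The formula holds for simple $f$ and passes to uniform limits.

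**(C)** *A product of nonzero measures $\mathbb F_m\in\mathscr M_b(\mathscr X_m)$ is nonzero, and $\mu_k(\otimes_m\mathbb F_m)(t)=\prod_m\mu_{k_m}(\mathbb F_m)(t_m)$.* For the first claim, evaluate on a rectangle. The second is Fubini's theorem.

## 3. Problem Formulation

We follow the terminology of Szabó and Sriperumbudur (2018, Definition 1). The abbreviation *ispd* stands for integrally strictly positive definite.

**Definition 1.** A kernel $k$ has a property in the left column if $\mu_k(\mathbb F)\ne0$ for every nonzero $\mathbb F$ in the corresponding class. The last three rows apply to tensor products.

| Property | Class of measures |
|---|---|
| ispd | $\mathscr M_b(\mathscr X)$ |
| characteristic | $\mathscr M_b^0(\mathscr X)$ |
| $\otimes$-characteristic | products $\otimes_m\mathbb F_m$ of total mass zero |
| $\otimes_0$-characteristic | products $\otimes_m\mathbb F_m$ with every $\mathbb F_m$ of mass zero |
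| $\mathcal I$-characteristic | $\mathcal I=\{\mathbb P-\otimes_m\mathbb P_m\}$, where $\mathbb P$ is a probability measure with marginals $\mathbb P_m$ |

An ispd $c_0$-kernel on an LCP space is called *$c_0$-universal*.

**Remark 2.**

(i) By the Jordan decomposition, a kernel is characteristic exactly when its embedding is injective on probability measures. The $\mathcal I$-characteristic property says that HSIC vanishes only under joint independence.

(ii) This definition of $c_0$-universality is the one in which the original theorem is stated and proved. It is equivalent to density of the RKHS in $C_0(\mathscr X)$ (Sriperumbudur et al., 2011). We do not use that equivalence.

The problem is to read off each property of $k$ from its factors.

## 4. Main Results

Throughout, $k=\otimes_{m=1}^Mk_m$. We begin with the main theorem, whose second assertion is Theorem 5 of Szabó and Sriperumbudur (2018).

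**Theorem 3.** *The kernel $k$ is ispd if and only if every $k_m$ is ispd. In particular, if the $k_m$ are $c_0$-kernels on LCP spaces, then $k$ is $c_0$-universal if and only if every $k_m$ is $c_0$-universal.*

**Remark 4 (comparison of proofs).**

(i) The original proof assumes $\mu_k(\mathbb F)=0$. At stage $m$ it establishes an identity in $\otimes_{j>m}\mathscr H_{k_j}$, the tensor product of the remaining RKHSs, for all sets $B_1,\dots,B_m$. Each step contracts this identity against arbitrary RKHS elements, bounds the variation of the resulting measures by RKHS norms, applies the hypothesis, and rebuilds a tensor identity. Of these four operations, Section 5.1 keeps only the application of the hypothesis, in contrapositive form and to one measure per factor. The contraction operators in Lyons's two-factor proof are likewise not needed.

(ii) The approximation route is brief once the Stone–Weierstrass theorem is granted. To reach the statement about measures it also needs the Hahn–Banach and Riesz representation theorems, and it depends on the topology. Section 5.1 uses none of these.

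(iii) Unlike a series expansion, our argument does not use positive definiteness or symmetry. It applies to any families $\{k_m(t,\cdot):t\in T_m\}$ of bounded measurable functions.

The next two theorems together contain Theorem 3 of Szabó and Sriperumbudur (2018).

**Theorem 5.** *If $k_1$ and $k_2$ are characteristic, then $k_1\otimes k_2$ is $\mathcal I$-characteristic.*

**Theorem 6.** *Let $M\ge2$ and let every $\mathscr X_m$ be nontrivial.*

*(i) If some $k_m$ is not characteristic, then $k$ has none of the five properties in Definition 1.*

*(ii) If some $k_m$ is not ispd, then $k$ is neither $\otimes$-characteristic nor characteristic. If also $M\ge3$, then $k$ is not $\mathcal I$-characteristic.*

Theorem 5 and its converse go back to Lyons (2013, Theorem 3.11 and Proposition 3.15) in the language of distance covariance; see also Gretton (2015). The first sentence of Theorem 6(ii) corresponds to Steinwart and Ziegel (2017, Lemma 3.4) and Szabó and Sriperumbudur (2018, Remark 7). Guella (2024, Section 5) classifies tensor products that yield independence tests. Theorem 6 of that paper records the fact we prove and use in Section 5.3: a product measure with two factors of mass zero is a multiple of an element of $\mathcal I$. We claim no novelty for these statements.

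**Example 1.** On $\{1,2\}$ let $\kappa(t,x)=1$ if $t=x$ and $\kappa(t,x)=-1$ otherwise. The embedding of $a\delta_1+b\delta_2$ takes the values $\pm(a-b)$, so $\kappa$ is characteristic but not ispd. By Theorems 5 and 6, $\kappa\otimes\kappa$ is $\mathcal I$-characteristic but not $\otimes$-characteristic. By Theorem 6, no kernel $\kappa\otimes k_2\otimes k_3$ on $\{1,2\}^3$ is $\mathcal I$-characteristic. This gives all three examples of Szabó and Sriperumbudur (2018).

The last result contains their Theorem 4, which additionally assumes continuity.

**Theorem 7.** *Let $k_m(t,x)=\psi_m(t-x)$ be bounded measurable kernels on $\mathbb R^{d_m}$, where $d_m\ge1$ and $M\ge2$. Then each of the five properties of $k$ in Definition 1 holds if and only if every $k_m$ is characteristic.*

## 5. Proofs

### 5.1 Proof of Theorem 3

**Sufficiency.** Let every $k_m$ be ispd and let $0\ne\mathbb F\in\mathscr M_b(\mathscr X)$. By (A), there are bounded measurable functions $f_1,\dots,f_M$, namely indicators, such that

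$$\int_{\mathscr X}f_1(x_1)\cdots f_M(x_M)\,\mathrm d\mathbb F(x)\neq0. \tag{2}$$

Whenever (2) holds, any one $f_m$ can be exchanged for a section of $k_m$ so that (2) still holds. Indeed, by (B), the integral with $f$ in place of $f_m$ equals $\int f\,\mathrm d\nu$, where

$$\nu(B)=\int_{\mathscr X}\chi_B(x_m)\prod_{j\ne m}f_j(x_j)\,\mathrm d\mathbb F(x). \tag{3}$$

The choice $f=f_m$ shows that $\nu\ne0$. Since $k_m$ is ispd, $\int k_m(t_m,\cdot)\,\mathrm d\nu\ne0$ for some $t_m$, as required. Make this exchange for $m=1,\dots,M$ in turn. Then (2) reads $\mu_k(\mathbb F)(t_1,\dots,t_M)\neq0$.

**Necessity.** Suppose $\mathbb F_m\ne0$ and $\mu_{k_m}(\mathbb F_m)=0$. By (C), the product of $\mathbb F_m$ with Dirac measures in the other coordinates is nonzero and has zero embedding.

**The $c_0$ statement.** It remains to match the definitions. A finite product of LCP spaces is LCP. By second countability its open sets are countable unions of open rectangles, so its Borel $\sigma$-algebra is the product $\sigma$-algebra. The sections of $k$ are continuous. If $C>0$ bounds every $|k_m|$, then for $\varepsilon>0$ the closed set $\{|k(t,\cdot)|\ge\varepsilon\}$ lies in the product of the compact sets $\{|k_m(t_m,\cdot)|\ge\varepsilon C^{1-M}\}$. Hence $k$ is a $c_0$-kernel, and the second assertion is a case of the first. ∎

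### 5.2 Proof of Theorem 5

Run the sufficiency argument of Section 5.1 with $\mathbb F=\mathbb P-\mathbb P_1\otimes\mathbb P_2\ne0$. Both marginals of $\mathbb F$ vanish. At each exchange, the measure (3) therefore has mass

$$\nu(\mathscr X_m)=\int f_j(x_j)\,\mathrm d\mathbb F(x)=0,\qquad\{j,m\}=\{1,2\}.$$

So the characteristic property of $k_m$ is enough to supply $t_m$. ∎

### 5.3 Proof of Theorem 6

After relabelling, there is $\mathbb F_1\ne0$ with $\mu_{k_1}(\mathbb F_1)=0$. In case (i) we take it to have mass zero. Scale it so that $|\mathbb F_1|$ is a probability measure. For $m\ge2$, choose points $a_m,b_m$ separated by a measurable set and put $\mathbb F_m=(\delta_{a_m}-\delta_{b_m})/2$.

By (C), $\mathbb F=\otimes_m\mathbb F_m$ is nonzero and $\mu_k(\mathbb F)=0$. It has total mass zero, so it belongs to the first three classes of Definition 1. In case (i) it also belongs to the fourth.

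It remains to show that $\mathbb F\in\mathcal I$ in case (i), and in case (ii) when $M\ge3$. In both situations at least two factors have mass zero, so every one-coordinate marginal of $\mathbb F$ vanishes. Use the Hahn decomposition to write $\mathbb F_m=s_m|\mathbb F_m|$ with $s_m$ taking values $\pm1$. Then

$$\mathbb P:=\otimes_m|\mathbb F_m|+\mathbb F$$

has density $1+\prod_ms_m(x_m)\ge0$ with respect to $\otimes_m|\mathbb F_m|$. It is thus a probability measure with marginals $|\mathbb F_m|$, and $\mathbb F=\mathbb P-\otimes_m\mathbb P_m\in\mathcal I$. ∎

**Remark 8.**

(i) For topological factors that are not second countable, the Borel $\sigma$-algebra of $\mathscr X$ may exceed the product $\sigma$-algebra. The construction still applies. Each measure on $\mathscr X$ used above is a finite combination of images of $\mathbb F_1^\pm$ under continuous maps $x_1\mapsto(x_1,z_2,\dots,z_M)$, and so is defined on all Borel sets.

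(ii) The construction conflicts with a side remark of Szabó and Sriperumbudur (2018, Remark 2(vi)), according to which $\mathcal I$ contains no nonzero product measure. That remark is incorrect: for $\mathbb P=(\delta_{(1,1)}+\delta_{(2,2)})/2$,
$$\mathbb P-\mathbb P_1\otimes\mathbb P_2=\tfrac14(\delta_1-\delta_2)\otimes(\delta_1-\delta_2).$$
None of their theorems depends on it.

### 5.4 Proof of Theorem 7

Necessity is Theorem 6(i). For sufficiency, we show that each characteristic $k_m$ is ispd. Theorem 3 then makes $k$ ispd, which implies the other four properties.

Suppose $\mu_{k_m}(\mathbb F)=0$, and let $\mathbb F^a$ be the translate of $\mathbb F$ by $a\in\mathbb R^{d_m}$. Then

$$\mu_{k_m}(\mathbb F^a)(t)=\mu_{k_m}(\mathbb F)(t-a)=0.$$

The measure $\mathbb F-\mathbb F^a$ has mass zero and zero embedding, so $\mathbb F=\mathbb F^a$ for every $a$. A bounded Borel set $B$ has infinitely many disjoint translates, each of measure $\mathbb F(B)$. Since $|\mathbb F|$ is finite, $\mathbb F(B)=0$. Every Borel set is a countable disjoint union of bounded ones, so $\mathbb F=0$. ∎
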